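# On Global Nonconvex Optimization using Generalized Gossip: How Many Agents Are Needed

Claude

*Autonomous unpublished manuscript*

***Abstract*— The generalized gossip subgradient algorithm has two controls, a parameter θ and a doubly stochastic interaction matrix Π. It evaluates no function values and adds no annealing noise. This paper shows that randomized schedules of these controls, fixed before the costs are seen, solve nonconvex problems globally on every sufficiently large connected network. The agent costs on $\mathbb R^M$ may be different and nonsmooth. They are assumed to be 1-Lipschitz and 1-weakly convex, with an average that does not decrease along rays outside the unit ball. With initial states chosen in the unit ball, the number of agents needed to reach accuracy ε with probability 1/2 lies between $c^M\epsilon^{-M/2+1}$ and $C^M\epsilon^{-M/2-18}$, whatever the topology. The upper bound also holds for independent Gaussian initial states of suitable variance. Each of the $N$ agents computes a number of subgradients polynomial in $M$, $1/\epsilon$ and $\log N$. In contrast, with uniform Π and initial states in the unit ball, no number of agents suffices when $M\ge5$ and ε is small.**

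## 1. Introduction

Distributed subgradient methods let a network minimize a sum of private costs by mixing states and taking local descent steps [2]. Jiang, Sarkar and Mukherjee [1] proposed a generalized gossip version. Its parameter θ moves the network between consensus and disagreement, and its interaction matrix Π serves as a second control. Their formulation admits nonconvex costs, and they name the avoidance of local minima as a reason for sharing decisions. Their analysis, however, uses convexity. This leaves open whether the two controls can make the agents find a global minimum. The difficulty is that an agent stores one vector and never learns whether its state is better than another.

For general nonconvex costs, distributed gradient methods are known to reach local minima or approximate second-order stationary points [3], [4]. Global guarantees have been obtained by adding annealing noise [5], [6], while consensus-based optimization relies on function values [7]. The use of coupled gradient flows for global search was proposed in [8].

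The closest mathematical results concern fronts, through which a deeper well invades a shallower one. These were analyzed for scalar equations by Fife and McLeod [9], and for gradient systems with generic smooth potentials by Risler [10]. Threshold saturation is a related effect, studied for monotone recursions [11] and for continuum systems whose boundary is held at the minimizer [12]. The present proof borrows exponentially weighted energies from [9], [10], and the comparison of a profile with its shift from [11]. Varying a coefficient to control one part of an energy is in the spirit of Struwe's monotonicity method [13].

The contributions of this paper, under Assumptions 1 and 2 below, are:

1. a differential inequality showing that low cost propagates along a ring whose coupling is weakened at a suitable rate, with no order structure, genericity or smoothness (Lemma 4);
2. a schedule that selects the best of many sufficiently large groups of agents on any connected network (Theorem 1);
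3. global ε-optimality with $(C/\epsilon)^{M/2+18}$ agents, even when the minimizers are multiple or degenerate (Theorem 2);
4. a lower bound for all cost-independent schedules, showing that the term $M/2$ is sharp, and a proof that θ alone fails under uniform Π (Theorem 3).

The schedule is planned from the graph, uses shared randomness and has very large constants. The results describe the power of the update rule and are not a practical tuning.

## 2. Background and Problem Setup

Let $\mathcal G$ be a connected undirected graph on $N\ge3$ agents. Agent $i$ holds a cost $f^i:\mathbb R^M\to\mathbb R$, and the problem is

$$\text{minimize } f(x)=\frac1N\sum_{i=1}^N f^i(x). \tag{1}$$

### A. Preliminary Background

*Definition 1:* A function $F$ is 1-weakly convex if $F+\frac12\|\cdot\|^2$ is convex. Its subdifferential $\partial F(z)$ is the nonempty set of vectors $g$ with

$$F(y)\ge F(z)+\langle g,y-z\rangle-\tfrac12\|y-z\|^2\quad\forall y. \tag{2}$$

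This class contains all convex functions and all functions with a 1-Lipschitz gradient.

*Assumption 1:* Each $f^i$ is 1-weakly convex and 1-Lipschitz.

*Assumption 2:* $\langle g,x\rangle\ge0$ whenever $\|x\|\ge1$ and $g\in\partial f(x)$.

Other constants reduce to these by scaling. Along a Lipschitz curve $u(t)$, applying (2) on both sides of a time $t$ gives the chain rule

$$\tfrac{d}{dt}f(u(t))=\langle g,\dot u(t)\rangle\quad\text{for all }g\in\partial f(u(t)),\text{ for almost every }t.$$

Hence $f$ is nondecreasing along rays outside the unit ball. It has a global minimizer $x^*$ with $\|x^*\|\le1$, and $f^*=f(x^*)$.

### B. Generalized Gossip Algorithm

The update of [1] is

$$x^i(k+1)=(1-\theta_k)\sum_j\pi_{ij}(k)x^j(k)+\theta_k\big(x^i(k)-\nabla^i(k)\big). \tag{3}$$

Here $\theta_k\in[0,1]$, and $\Pi(k)=(\pi_{ij}(k))$ is doubly stochastic with off-diagonal support in $\mathcal G$. The subgradient $\nabla^i(k)\in\partial f^i(x^i(k))$ comes from any fixed measurable selection.

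A *schedule* is a finite, possibly random, sequence $(\theta_k,\Pi(k))$ chosen independently of the costs. A step with $\Pi(k)=I$ is called *local*. It reads $x^i\leftarrow x^i-\theta_k\nabla^i(k)$.

## 3. Generalized Gossip-based Selection Algorithm

This section constructs the schedule and relates it to a continuous flow. An *exchange* with weight $\alpha\in[0,1]$ replaces two states $(p,q)$ by $((1-\alpha)p+\alpha q,\ \alpha p+(1-\alpha)q)$.

*Lemma 1:* Each of the following operations takes at most $N^3$ steps of (3) with $\theta_k=0$, and one step if $\mathcal G$ is fully connected:

- a permutation of the states;
- exchanges on disjoint pairs of agents;
- exact averaging within disjoint sets of agents.

*Proof:* All three are doubly stochastic maps, which settles the fully connected case. In general, an exchange along an edge takes one step, and weight 1 gives a swap. Any two agents can exchange in at most $2N$ steps, by swapping along a path, exchanging, and undoing the swaps. The first two operations need fewer than $N$ exchanges.

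For averaging, suppose $n$ agents hold $p$ and a newcomer holds $q$. Let the newcomer exchange with them in turn, with weights $\frac1{n+1},\frac1n,\dots,\frac12$. All then hold $(np+q)/(n+1)$. By induction, at most $N^2/2$ exchanges suffice. ∎

Fix $0<\epsilon\le1$ and $D\ge1$. Let $s$ be the least integer with $s\equiv1\pmod 4$ and

$$s\ge\big(C_0D^2\log N/\epsilon\big)^{16}, \tag{4}$$

where $C_0$ is a large absolute constant. Set

$$\begin{gathered}
\tau=\frac{s-1}4,\qquad b=\Big\lfloor\frac s4\log s\Big\rfloor,\qquad w=\big\lfloor\sqrt{s/6}\big\rfloor,\\
h=s^{-15},\qquad J=Ms^{22},\qquad \kappa(t)=\frac{s^2}{1+4t}.
\end{gathered}\tag{5}$$

The letter $C$ denotes absolute constants that may change between occurrences. In Lemmas 2–6 they do not depend on $C_0$.

Each state carries a label, its *slot*, which travels with it under permutations. Identify agents and slots with $\mathbb Z_N$, and draw independent uniform shifts $\nu_1,\dots,\nu_J\in\mathbb Z_N$ once. The schedule uses four routines.

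**Window.** Some slots are arranged in disjoint virtual rings of length $2b$, and the rest are isolated. A window represents a unit time interval and consists of $1/h$ cycles. The cycle starting at time $t$ has two parts.

1. For $l=1,\dots,J$, move each slot $i$ to agent $i+\nu_l$ and take a local step with $\theta=h/J$.
2. Exchange with weight $h\kappa(t)$ on the even ring edges, and then on the odd ones.

This is an incremental subgradient scheme in the sense of [14].

**Relaxation of a set of slots.** Average the set, run one window with its slots isolated, and average it again.

**Growth.** Start with $n\ge w$ slots in consensus. Add $\lfloor n/w\rfloor$ other slots, or fewer if that reaches the target size, and relax the enlarged set. Repeat until the target is reached.

**Contest.** A *team* is a set of $b$ slots in consensus. Take two teams, with states $a$ and $a'$.

1. Arrange their slots in a ring $\mathbb Z_{2b}$ with states $(1-\phi_i)a+\phi_ia'$, where
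$$\phi_i=\min\{1,\max\{0,\,2|i|/b-\tfrac12\}\},\qquad |i|\le b.$$
Since $\phi_{i+b}=1-\phi_i$, this requires only exchanges on $b$ disjoint pairs.
2. Run $\tau$ windows on this ring, covering the time interval $[0,\tau]$.
3. Draw a fresh $Y\in\mathbb Z$ from the distribution $\psi_i\propto(1+1/s)^{-|i|}$, and put $I=b+Y$. Relax the slots $I,\dots,I+w-1$, taken modulo $2b$.
4. Grow this set to a team, using other slots of the ring.

The complete schedule starts from a partition of the agents into groups of at least $b$ members. It relaxes every group and takes one team from each. The teams then play a knockout tournament, with the contests of each round run in parallel. An unpaired team is relaxed in every window of its round. Finally, the last team grows to all $N$ slots.

Let $\Delta u^i=u^{i-1}-2u^i+u^{i+1}$ on a ring, and $\Delta=0$ for an isolated slot. A window approximates the flow

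$$\dot u^i=\kappa(t)\Delta u^i-g^i,\qquad g^i\in\partial f(u^i). \tag{6}$$

Solutions exist, because the right side is upper semicontinuous with nonempty compact convex values and linear growth [15, Ch. 2].

Note that an Euler step of (6) with length $\theta=1/(1+4\kappa)$ is exactly (3) for the cost $f$ on a ring with weights $\frac14,\frac12,\frac14$. Decreasing κ therefore corresponds to sweeping θ from consensus toward disagreement.

*Lemma 2:* The flow (6) preserves the condition $\max_i\|u^i\|\le R$ for every $R\ge1$. For an isolated slot,

$$f(u(1))\le f(y)+\|u(0)-y\|^2\quad\forall y. \tag{7}$$

*Proof:* Let $d(x)$ be $x$ minus its projection onto the ball of radius $R$. This map is monotone, so $\sum_i\langle d(u^i),\Delta u^i\rangle\le0$. Assumption 2 gives $\langle d(u^i),g^i\rangle\ge0$. Hence $\sum_i\|d(u^i)\|^2$ is nonincreasing.

The second claim is a standard regularization estimate for gradient flows. By the chain rule, $f(u(t))$ is nonincreasing. By (2),

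$$\tfrac d{dt}\big(\tfrac12e^{-t}\|u-y\|^2\big)\le e^{-t}\big(f(y)-f(u)\big).$$

Integration gives $(1-e^{-1})(f(u(1))-f(y))\le\frac12\|u(0)-y\|^2$, which implies (7). ∎

*Lemma 3:* There is an event $\mathcal E$, determined by the shifts and of probability at least $1-s^{-3}$, on which the following holds. If a window starts with all states of norm at most $D+1$, then it ends with every slot within $s^{-4}$ of any solution of (6) started from the same states.

*Proof:* Adding constants does not affect (3), so assume $f^i(0)=0$. Put $\eta=s^{-10}$, and let $\mathcal E$ be the event

$$\Big|\frac1J\sum_{l=1}^J f^{i+\nu_l}(x)-f(x)\Big|\le\eta\quad\text{for all }i\text{ and all }\|x\|\le D+2.$$

This ball has an $\eta/4$-net with at most $s^{11M}$ points. Hoeffding's inequality at level $\eta/2$ and (4) bound the failure probability by

$$2Ns^{11M}\exp\big(-J\eta^2/(72D^2)\big)\le s^{-3}.$$

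During a window all norms stay at most $D+2$, and during a cycle each slot moves by at most $Chs^2D$. Let $z(t)$ interpolate linearly between the states at the ends of cycles. Let $\tilde g^i$ be the average of the $J$ subgradients that slot $i$ uses in the current cycle. Since $\kappa\le s^2$ and $|\dot\kappa|\le4s^2$, expanding the two exchanges gives

$$\|\dot z^i-\kappa\Delta z^i+\tilde g^i\|\le Chs^4D.$$

Put $\zeta=\eta+hs^4D^2$. Average (2) over the $J$ local steps, and replace each evaluation point by $z^i(t)$. On $\mathcal E$, this gives for $\|y\|\le D+2$

$$f(y)\ge f(z^i)+\langle\tilde g^i,y-z^i\rangle-\tfrac12\|y-z^i\|^2-C\zeta.$$

Take $y=u^i(t)$, which Lemma 2 permits, and add (2) for $f$ at $u^i$. The result is

$$\langle g^i-\tilde g^i,z^i-u^i\rangle\le\|z^i-u^i\|^2+C\zeta.$$

Let $Q=\sum_i\|z^i-u^i\|^2$, summed over one ring or one isolated slot. As Δ is negative semidefinite, $\dot Q\le2Q+Cb\zeta$. Thus, throughout the window,

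$$Q\le Cb\,(\eta+hs^4D^2). \tag{8}$$

By (4) and (5), this is at most $Cb\,s^{-10}\le s^{-8}$. ∎

Each growth step except the last multiplies the size by at least $1+1/(2w)$. Growth to size $n$ therefore takes at most $4w\log n$ windows. A contest takes at most $s$ windows, and the whole schedule takes at most $Cs\log N\le s^2$.

Suppose the initial group averages have norm at most $D$. The operations of Lemma 1 never increase the largest norm. By induction with Lemmas 2 and 3, on $\mathcal E$ every window starts with norms at most $D+s^2s^{-4}\le D+1$. Consequently, relaxing a set with average $p$ produces a common state $q$ with

$$f(q)\le f(y)+\|p-y\|^2+s^{-4}\quad\forall y. \tag{9}$$

## 4. Statistical Convergence Analysis

The analysis starts from the inequality that lets a ring compare costs without evaluating them. Extend the states of a ring periodically to $\mathbb Z$, and define

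$$e^i=f(u^i)+\frac{\kappa(t)}2\|u^{i+1}-u^i\|^2,\qquad U^j=\sum_{i\in\mathbb Z}\psi_{i-j}\,e^i.$$

*Lemma 4:* Along (6), for almost every $t\in[0,\tau]$, every $j$, and every $p\in[0,\kappa(t)/s]$,

$$\dot U^j\le p\,(U^{j-1}-U^j). \tag{10}$$

*Proof:* It suffices to treat $j=0$. Put $v^i=u^{i-1}-u^i$ and $\alpha_i=1-\psi_{i-1}/\psi_i$, so that $|\alpha_i|\le1/s$.

The quadratic part of $U^0$ is $\frac\kappa2\sum_i\psi_i(1-\alpha_i)\|v^i\|^2$. By summation by parts, its derivative in a periodic direction $d$ is

$$\kappa\sum_i\psi_i\langle\alpha_iv^i-\Delta u^i,d^i\rangle.$$

The chain rule and (6) therefore give

$$\dot U^0=\sum_i\psi_i\Big[\langle\kappa\alpha_iv^i-\dot u^i,\dot u^i\rangle+\frac{\dot\kappa}2(1-\alpha_i)\|v^i\|^2\Big]. \tag{11}$$

The profile $u+v$ is a shift of $u$, and $U^0$ evaluated at $u+v$ equals $U^{-1}$ evaluated at $u$. By (2) and convexity of the quadratic part,

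$$U^{-1}-U^0\ge\sum_i\psi_i\Big[\langle\kappa\alpha_iv^i-\dot u^i,v^i\rangle-\frac12\|v^i\|^2\Big]. \tag{12}$$

Subtract $p$ times (12) from (11). Apply $\langle A,B\rangle\le\frac14\|A+B\|^2$ with $A=\kappa\alpha_iv^i-\dot u^i$ and $B=\dot u^i-pv^i$. This yields

$$\dot U^0-p(U^{-1}-U^0)\le\sum_i\psi_i\|v^i\|^2\Big[\frac{(\kappa\alpha_i-p)^2}4+\frac p2+\frac{\dot\kappa}2(1-\alpha_i)\Big].$$

On $[0,\tau]$ one has $\kappa\ge s\ge4$ and $\dot\kappa=-4\kappa^2/s^2$. The bracket is thus at most $(1+\frac12-\frac32)\kappa^2/s^2=0$. ∎

Lemma 4 says that each local average $U^j$ never increases, and is also pulled down toward that of its neighbor. In the next two lemmas, the initial group averages have norm at most $D$ and the shifts are fixed in $\mathcal E$.

*Lemma 5:* Growth to size $n$ raises the cost of the common state by at most $CD^2(\log n)/w$.

*Proof:* One enlargement moves the average by at most $2(D+1)/w$. Apply (9) with $y$ equal to the previous common state. The cost rises by at most $CD^2/w^2$, and there are at most $4w\log n$ steps. ∎

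*Lemma 6:* Conditionally on the past, a contest between states $a$ and $a'$ produces a state $q$ with

$$\mathbb E f(q)\le\min\{f(a),f(a')\}+CD^2s^{-1/16}. \tag{13}$$

*Proof:* For $\lambda\in\{0,1\}$, let $P_t$ be an auxiliary Poisson variable with mean $\frac\lambda s\int_t^\tau\kappa$. Define $\Phi_\lambda(t)=\mathbb E\,U^{b-P_t}(t)$, averaging over $P_t$ only. Along (6), Lemma 4 gives

$$\dot\Phi_\lambda=\mathbb E\Big[\dot U^{b-P_t}-\frac{\lambda\kappa}s\big(U^{b-P_t-1}-U^{b-P_t}\big)\Big]\le0.$$

Now evaluate these quantities at the actual states, restarting the flow at the beginning of each window. Since $\Phi_\lambda$ is a convex combination of the $e^i$, moving each slot by at most $s^{-4}$ changes it by at most $CDs^{-2}$. Summing over the τ windows gives

$$U^b(\tau)=\Phi_\lambda(\tau)\le\Phi_\lambda(0)+CD/s. \tag{14}$$

Next, $\Phi_\lambda(0)=\mathbb E\,e^{b-P_0+Y}(0)$, with $Y\sim\psi$ independent of $P_0$. The initial profile has three properties:

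- $e^i(0)=f(a)$ for $|i|\le b/4-1$;
- $e^i(0)=f(a')$ for $|i-b|\le b/4-1$;
- $e^i(0)\le\min\{f(a),f(a')\}+CD^2$ for all $i$.

The last holds because $f$ is 1-Lipschitz, neighboring states differ by at most $CD/b$, and $\kappa(0)=s^2\le b^2$. By the choice of $b$,

$$\mathbb P(|Y|>b/4-s-2)\le2(1+1/s)^{-(b/4-s-2)}\le Cs^{-1/16}.$$

For $\lambda=0$ one has $P_0=0$, and so $\Phi_0(0)\le f(a')+CD^2s^{-1/16}$.

For $\lambda=1$, the mean and variance of $P_0$ equal $\frac s4\log s\in[b,b+1)$. Chebyshev's inequality gives $\mathbb P(|P_0-b|>s+1)\le(\log s)/(4s)$. Hence $\Phi_1(0)\le f(a)+CD^2s^{-1/16}$.

Both bounds apply to the same trajectory, so (14) yields

$$U^b(\tau)\le\min\{f(a),f(a')\}+CD^2s^{-1/16}. \tag{15}$$

Let $z^i$ be the states at time τ, and let $\bar z$ be the average of $z^I,\dots,z^{I+w-1}$. Since $\psi_{i-l}\le3\psi_i$ for $0\le l\le w$,

$$\begin{aligned}
\mathbb E\|\bar z-z^I\|^2&\le w\sum_{l=0}^{w-2}\mathbb E\|z^{I+l+1}-z^{I+l}\|^2\\
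&\le3w^2\,\mathbb E\|z^{I+1}-z^I\|^2.
\end{aligned}$$

Here $3w^2\le s/2=\kappa(\tau)/2$. Therefore

$$\mathbb E\big[f(z^I)+\|\bar z-z^I\|^2\big]\le U^b(\tau).$$

Apply (9) with $y=z^I$, and then Lemma 5 with $n=b$. Together with (15), this proves (13). ∎

The contests are now combined to select the best group.

***Theorem 1:*** Let $\mathcal G$ be connected and let Assumptions 1 and 2 hold. Fix $0<\epsilon\le1$ and $D\ge1$. The team size in (5) satisfies $b\le(CD^2\log N/\epsilon)^{17}$. Partition the agents into groups of at least $b$ members, and suppose that the initial group averages $a_j$ satisfy $\|a_j\|\le D$. Then the schedule of Section 3 brings all agents to a common state $\hat x$ with

$$\mathbb E f(\hat x)\le\min_j\min_y\big\{f(y)+\|a_j-y\|^2\big\}+\epsilon. \tag{16}$$

In particular, $\mathbb Ef(\hat x)\le\min_jf(a_j)+\epsilon$. Each agent computes at most $K=CM(D\log N/\epsilon)^C$ subgradients. The number of iterations is at most $N^3K$, and at most $K$ on a fully connected network.

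*Proof:* Let $V$ be the double minimum in (16), and condition on shifts in $\mathcal E$. By (9), after the first relaxation some team has cost at most $V+s^{-4}$.

Follow this team and its successors through at most $\lceil\log_2N\rceil$ rounds. By Lemma 6, a contest raises the expected cost by at most $CD^2s^{-1/16}$. By (9), a round without an opponent raises it by at most $s^{-3}$. Lemma 5 bounds the effect of the final growth. The conditional expected cost is therefore at most $V+CD^2s^{-1/16}\log N$.

Outside $\mathcal E$, a window raises the largest norm by at most 1. Thus $f(\hat x)-f^*\le D+s^2+1\le2s^2$. Since $V\ge f^*$, this event adds at most $2/s$ to the expected error. By (4), the total error is at most ε once $C_0$ is large.

The schedule ends by averaging all slots, so consensus is exact. It contains at most $Cs^2J/h=CMs^{39}$ local steps and operations of Lemma 1, which gives the stated counts. Finally, $b\le Cs^{17/16}$. ∎

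Global optimization follows when there are enough groups to cover the unit ball.

***Theorem 2:*** Let $\epsilon,\delta\in(0,1)$, and let $\mathcal G$ be any connected network with

$$N\ge\Big(\frac C{\epsilon\delta}\Big)^{M/2+18}. \tag{17}$$

There is a schedule such that, for any costs satisfying Assumptions 1 and 2, all agents reach a common state $\hat x$ with

$$\mathbb P\big(f(\hat x)\le f^*+\epsilon\big)\ge1-\delta.$$

Either of the following cost-independent initializations may be used:

(i) suitably prescribed points of the unit ball;

(ii) independent $\mathcal N(0,\frac bMI)$ states, for a specified $b\le(C\log^2N/(\epsilon\delta))^{17}$.

The counts of Theorem 1 hold with $K=CM(\log N/(\epsilon\delta))^C$.

*Proof:* Put $r=\sqrt{\epsilon\delta/6}$. Use Theorem 1 with accuracy $r^2$ and $D^2=8\log N$, which specifies $b$. Form $m=\lfloor N/b\rfloor$ groups of size $b$, and add the remaining agents to the last one. Then

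$$m-1\ge(10/r)^M\log(3/\delta). \tag{18}$$

Indeed, (18) follows from

$$\frac N{\log^{34}N}\ge C'(\epsilon\delta)^{-17}\Big(\frac{600}{\epsilon\delta}\Big)^{M/2}\log\frac3\delta$$

for an absolute constant $C'$. This holds at equality in (17) when $C$ is large, and the left side is increasing from there on.

Call an initialization *good* if all $\|a_j\|\le D$ and some $\|a_j-x^*\|\le r$. In case (i), place the groups at the points of an $r$-net of the unit ball, using every point. Such a net needs at most $(3/r)^M\le m$ points, so this initialization is good.

In case (ii), $a_1,\dots,a_{m-1}$ are independent $\mathcal N(0,I/M)$ vectors, and the variance of $a_m$ is no larger. Hence

$$\mathbb Ee^{\|a_j\|^2/4}\le\Big(1-\frac1{2M}\Big)^{-M/2}\le\sqrt2.$$

It follows that $\mathbb P(\max_j\|a_j\|>D)\le\sqrt2/N\le\delta/3$.

The ball of radius $r$ about $x^*$ contains a cube of side $2r/\sqrt M$. On this cube the $\mathcal N(0,I/M)$ density is at least $(M/2\pi)^{M/2}e^{-2M}$, so the ball has probability at least $(r/10)^M$. By (18), all groups miss it with probability at most $\delta/3$.

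Given a good initialization, (16) with $y=x^*$ gives $\mathbb E[f(\hat x)-f^*]\le2r^2=\epsilon\delta/3$. Markov's inequality bounds the remaining failure probability by $\delta/3$. ∎

**Remark 4.1** *For fixed δ and the smallest $N$ in (17), the total number of subgradients is at most $(C/\epsilon)^{M/2+C}$. The term $M/2$ agrees with the classical oracle bound for smooth global optimization [16], which also covers centralized methods that see function values.*

**Remark 4.2** *Suppose that $f$ has no stationary value in $(f^*,f^*+2\epsilon]$. A successful run can then be continued to exact optimality. Relax the whole network repeatedly, using all $N$ shifts so that $\eta=0$. Choose the successive values of $h$ so small that the tracking errors from (8) sum to at most ε. The consensus points stay bounded, and their costs converge to a limit of at most $f^*+2\epsilon$. The dissipation $\int\|\dot u\|^2$ per window therefore tends to zero. Since $\partial f$ has a closed graph, all limit points are stationary, and the limiting cost is $f^*$.*

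## 5. A Worst-Case Example

This section shows that the network cannot be much smaller than in Theorem 2, however long it runs. It also shows that the choice of Π matters. The example is a hidden well, as in [16]. Counting evaluations would not suffice here, because the number of iterations is unrestricted.

***Theorem 3:*** Let $0<\epsilon\le1/1024$ and $\omega=(1024\epsilon)^{M/2}$. Consider any schedule, of any length $T$, and any random initial states chosen independently of the costs. Suppose that $\mathbb E\frac1N\sum_i\|x^i(0)\|\le\sigma$. In each case below there is a common cost $f^1=\dots=f^N$, with Lipschitz gradient and satisfying Assumptions 1 and 2, for which the stated bound holds.

(a) The probability that some agent has $f(x^i(T))\le f^*+\epsilon$ is at most $N(1+4\sigma/\epsilon)\,\omega$.

(b) If $\pi_{ij}(k)\equiv1/N$ and the initial states lie in the unit ball, then the probability that all agents have $f(x^i(T))\le f^*+\epsilon$ is at most $25\omega/\epsilon^2$, for every $N$.

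*Proof:* Put $r=4\sqrt\epsilon\le1/8$. Draw $c$ independently and uniformly from $\{\frac12\le\|c\|\le\frac34\}$, and let $f=f_0-\beta_c$, where

$$f_0(x)=\epsilon\int_0^{\|x\|}\min(1,t)\,dt,\qquad\beta_c(x)=\frac{r^2}8\Big(1-\frac{\|x-c\|^2}{r^2}\Big)_+^2.$$

The gradient of $\beta_c$ is 1-Lipschitz, has norm at most $r$, and vanishes for $\|x\|\ge7/8$. Both assumptions therefore hold.

Moreover, $f(c)<-\epsilon$, while $f(x)\ge0$ for $\|x-c\|\ge r$. Every ε-optimal point thus lies within $r$ of $c$. For each fixed $y$, a volume comparison gives

$$\mathbb P(\|y-c\|\le2r)\le(8r)^M=\omega.$$

Let $y^i(k)$ be the trajectory for the cost $f_0$, with the same controls and initial states. It is independent of $c$. Double stochasticity gives

$$\sum_i\|y^i(k+1)\|\le\sum_i\|y^i(k)\|-\epsilon\theta_k\sum_i\min(1,\|y^i(k)\|). \tag{19}$$

Define

$$H_i(k)=\sum_{l<k}\theta_l\,\mathbf 1\{\|y^i(l)-c\|\le2r\},\qquad H(k)=\sum_iH_i(k).$$

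Only points of norm at least $1/4$ can contribute. Summing (19) and averaging over $c$ therefore gives

$$\mathbb EH(T)\le4\omega N\sigma/\epsilon. \tag{20}$$

Write $d^i(k)=\|x^i(k)-y^i(k)\|$.

*(a)* The map $x\mapsto x-\nabla f_0(x)$ is nonexpansive, so

$$\sum_id^i(k+1)\le\sum_id^i(k)+r\theta_k\,\#\{i:\|x^i(k)-c\|<r\}.$$

If $H(T)\le1$, induction shows that $\sum_id^i(k)\le rH(k)\le r$ for all $k\le T$. Success then requires some $y^i(T)$ to lie within $2r$ of $c$. The success probability is thus at most $\mathbb EH(T)+N\omega$. By (20), some fixed $c$ satisfies the claimed bound.

*(b)* Here one may take $\sigma=1$, and both trajectories stay in the unit ball. With $\bar d=\frac1N\sum_id^i$,

$$d^i(k+1)\le(1-\theta_k)\bar d(k)+\theta_k(1-\epsilon)d^i(k)+r\theta_k\mathbf 1\{\|x^i(k)-c\|<r\}. \tag{21}$$

Suppose that $H(T)\le\epsilon N/6$. Call agent $i$ *exposed* if $H_i(T)>1/2$. At most a fraction $\epsilon/3$ of the agents are exposed. Simultaneous induction on $k$ gives

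$$\begin{aligned}
\bar d(k)&\le r/3+rH(k)/N\le r/2,\\
d^i(k)&\le r/2+rH_i(k)\le r\quad\text{for unexposed }i.
\end{aligned}$$

The second bound follows directly from (21). For the first, average (21) over $i$. The previous value is multiplied by $1-\epsilon\theta_k$. The exposed agents add at most $r\theta_k\epsilon/3$, and the others add at most $r(H(k+1)-H(k))/N$.

If all agents succeed, the average of the $y^i(T)$ must then lie within $2r$ of $c$. By (20) and Markov's inequality, the success probability is at most $24\omega/\epsilon^2+\omega$. Again some fixed $c$ satisfies the bound. ∎

For initial states in the unit ball and success probability $1/2$, Theorems 2 and 3 show that on every connected network

$$N\ge\frac\epsilon{10}(1024\epsilon)^{-M/2}\ \text{ is necessary},\qquad N\ge(C/\epsilon)^{M/2+18}\ \text{ is sufficient}.$$

Part (b) concerns the uniform interaction matrix, which appears in the building example of [1]. For $M\ge5$ its bound tends to zero with ε, regardless of $N$ and of the sequence $\theta_k$.

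## 6. Conclusions and Future Works

For Lipschitz, weakly convex costs whose average satisfies Assumption 2, cost-independent randomized control of θ and Π turns generalized gossip into a global optimization method. For fixed dimension and confidence, the required network size is $\epsilon^{-M/2+O(1)}$ on every connected topology, with an absolute constant in the $O(1)$ term. The comparison of candidate solutions is carried out by the dynamics itself, as the coupling is swept from consensus toward disagreement.

Questions that remain open include: the exact additive constant in the exponent; whether the same network size suffices when the agents do not know the graph; and whether feedback from the states to Π can beat the lower bound.
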